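# Online Facility Location with Unbiased Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online facility location (OFL) with predictions, each of $n$ demands arrives with a guess of the facility that serves it in the offline optimum. Existing guarantees in terms of the error distance treat the errors as adversarial. We ask how much more error can be tolerated when it is random and unbiased.

Suppose the optimum opens $k$ facilities, let $N=n/k$, and let the errors have size $N^{-\alpha}\,\mathrm{OPT}/k$ for a fixed $\alpha>0$. Adversarial errors allow a constant ratio only if $\alpha\ge1$. For a fixed demand sequence in Euclidean space with uncorrelated mean-zero errors, we show that the optimal ratio is $\Theta(1)$ if $\alpha>1/2$, $\Theta(\log\log N)$ if $\alpha=1/2$, and $\Theta(\log N/\log\log N)$ if $\alpha<1/2$. One deterministic, parameter-free algorithm attains these bounds for arbitrary opening costs, and it is $O(\log n/\log\log n)$-competitive for any predictions. For bounded independent mean-zero errors in an infinite-dimensional Banach space, the threshold $1/2$ becomes $1/p$, where $p$ is the supremal Rademacher type of the space.

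## 1 Introduction

An instance of OFL consists of a space $(\mathcal X,d)$, a finite set $\mathcal F\subseteq\mathcal X$ of facilities with opening costs $w(f)>0$, and demands $x_1,\dots,x_n\in\mathcal X$ revealed one at a time. Each demand must be connected to an open facility when it arrives, and no decision can be undone. The algorithm pays for the facilities it opens and for the length of every connection. Without further information, the optimal competitive ratio is $\Theta(\log n/\log\log n)$ (Meyerson, 2001; Fotakis, 2008).

Jiang et al. (2022) attach to each $x_i$ a prediction $\hat f_i$ of its facility $f_i^*$ in the offline optimum. With $\eta_\infty=\max_i d(\hat f_i,f_i^*)$, they obtain the ratio $O(\log(2+n\eta_\infty/\mathrm{OPT}))$ and show that it is nearly tight. This is constant only when all errors are $O(\mathrm{OPT}/n)$, which asks a great deal of a predictor.

Their lower bound and their experiments use different kinds of error. In the lower bound, long runs of predictions are wrong in exactly the same way. In the experiments on the error tradeoff, each prediction is drawn at random from an annulus around its target. Random errors can cancel, so we ask: *what is the optimal ratio when the predictions are unbiased?*

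Cancellation is not directly available to the algorithm. It is not told which predictions refer to the same facility, and the noise may be far larger than the distances between optimal facilities. It also pays an opening cost each time it acts on an improved estimate.

### 1.1 Our Results

Throughout, $\mathcal X$ is a normed space and predictions are arbitrary points of $\mathcal X$. The demand sequence is arbitrary, but it is fixed before the errors are drawn. Fix an optimal solution $F^*$, and put $k=|F^*|$ and $N=n/k$. We write $\hat f_i=f_i^*+Z_i+Y_i$ and assume, for some $\theta\in(0,1)$ and $\sigma,\beta\ge0$, that

$$
\mathbb E\Big\|\sum_{i\in S}Z_i\Big\|\le\sigma|S|^\theta\ \text{ for every fixed }S\subseteq[n],\qquad \|Y_i\|\le\beta\ \text{ always}.\tag{1}
$$

We call $Z_i$ the noise and $Y_i$ the bias. The bias may depend on the noise in any way. In a Euclidean space of any dimension, pairwise uncorrelated mean-zero noise with $\mathbb E\|Z_i\|^2\le\sigma^2$ satisfies (1) with $\theta=1/2$. Adversarial errors are the case $\sigma=0$, $\beta=\eta_\infty$.

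The relevant noise parameter is

$$K=\frac{\sigma kN^\theta}{\mathrm{OPT}},$$

which equals $\sigma\sqrt{nk}/\mathrm{OPT}$ when $\theta=1/2$. With logarithms in base 2, define

$$
\Lambda(x)=\frac{\log(x+16)}{\log\log(x+16)},\qquad
\rho(N,K)=\Lambda(K)+\log\Big(1+\frac{\log N}{\log(2+1/K)}\Big).
$$

The last term is read as $0$ when $K=0$.

**Theorem 1.1.** There is a deterministic algorithm for OFL with predictions, in any normed space and with arbitrary opening costs, such that under (1),

$$\mathbb E[\mathrm{ALG}]\le O_\theta\Big(\rho(N,K)+\Lambda\big(\tfrac{n\beta}{\mathrm{OPT}}\big)\Big)\cdot\mathrm{OPT}.$$

For every sequence of predictions, it also satisfies $\mathrm{ALG}\le O(\Lambda(n))\cdot\mathrm{OPT}$. The algorithm is not given $n,k,\theta,\sigma$ or $\beta$.

Both terms of $\rho$ are necessary.

**Theorem 1.2.** Let $n\ge k\ge1$ and $0<K\le N$. In each setting below, every randomized algorithm has expected cost $\Omega_\theta(\rho(N,K))\cdot\mathrm{OPT}$ on some instance with $n$ demands, unit opening costs, $k$ optimal facilities and $\sigma kN^\theta/\mathrm{OPT}\le K$.

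- (a) $\mathcal X=\mathbb R$, $\theta=1/2$, and the errors are i.i.d. $\mathcal N(0,\sigma^2)$.
- (b) $\mathcal X=\ell_p$ with $1<p\le2$, $\theta=1/p$, and the errors are independent, have mean zero and have norm at most $\sigma$.

This holds even if the algorithm knows $n$, $k$ and $\sigma$.

The range $K\le N$ includes every $\sigma$ up to $\mathrm{OPT}/k$, the average cost of an optimal cluster. The table lists the optimal Euclidean ratios for errors of size $N^{-\alpha}\mathrm{OPT}/k$. Size means maximum norm in the first row and root-mean-square norm in the second.

| errors | $0<\alpha<\frac12$ | $\alpha=\frac12$ | $\frac12<\alpha<1$ | $\alpha\ge1$ |
|---|---|---|---|---|
| adversarial | $\Theta(\Lambda(N))$ | $\Theta(\Lambda(N))$ | $\Theta(\Lambda(N))$ | $\Theta(1)$ |
| uncorrelated, mean zero | $\Theta(\Lambda(N))$ | $\Theta(\log\log N)$ | $\Theta(1)$ | $\Theta(1)$ |

The gain depends on the norm. Let $p_{\mathcal X}\in[1,2]$ be the supremum of those $p$ for which $\mathcal X$ has Rademacher type $p$ (see Section 2).

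**Corollary 1.3.** Fix an infinite-dimensional Banach space $\mathcal X$ and $\alpha>0$. For independent mean-zero errors of norm at most $N^{-\alpha}\mathrm{OPT}/k$, the optimal ratio as $N\to\infty$ is

- $\Theta(1)$ if $\alpha>1/p_{\mathcal X}$;
- $\Theta(\log\log N)$ if $\alpha=1/p_{\mathcal X}$, provided that $p_{\mathcal X}>1$ and $\mathcal X$ has type $p_{\mathcal X}$;
- $\Theta(\log N/\log\log N)$ if $\alpha<1/p_{\mathcal X}$.

The constants depend on $\mathcal X$ and $\alpha$.

In particular, unbiasedness does not move the threshold in $\ell_1$ or $\ell_\infty$, so some assumption on the geometry is needed. Appendix A shows that the maximum variance in our bound cannot be replaced by the average variance.

**Comparison to earlier bounds.** Fotakis et al. (2025) give optimal bounds for uniform opening costs in terms of the total error $\eta_1=\sum_i d(\hat f_i,f_i^*)$. For example, their ratio is $O(1/\varepsilon)$ when $\eta_1=\mathrm{OPT}/n^\varepsilon$. Now take $k=O(1)$ and independent unbiased Euclidean errors of norm $\mathrm{OPT}/n^{0.51}$. Then $\eta_1=n\eta_\infty=n^{0.49}\mathrm{OPT}$, so neither their bound nor that of Jiang et al. improves on ignoring the predictions. Theorem 1.1 gives a constant ratio.

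### 1.2 Technical Overview

**One optimal facility.** Let $\theta=1/2$. Suppose the optimal facility costs $w$ and the nearest open facility is at distance $D$ from it. After about $w/D$ demands, the algorithm has paid enough to justify a new facility. The average of their predictions has error about $\sigma\sqrt{D/w}$.

Iterating $D\mapsto\sigma\sqrt{D/w}$ halves $\log(Dw/\sigma^2)$ at each step, which gives the second term of $\rho$. Averaging stops helping near the fixed point $\sigma^2/w$. The classical analysis then takes over and gives $\Lambda(K)$.

**Many optimal facilities.** We average the predictions of the demands seen so far within distance about $q_i$ of $x_i$, where $q_i$ is the current cost of serving $x_i$. Optimality forces the facilities behind these predictions to lie within $O(q_i)$ of $f_i^*$, unless $x_i$ is already expensive for the optimum.

If those facilities form a tight group, the average estimates the location of the group. Otherwise, another optimal facility lies at distance $\Theta(q_i)$ from $f_i^*$, and the average may be useless. A weighted packing argument bounds the cost of all such demands, over all scales, by $O(\mathrm{OPT})$.

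**Adaptivity.** The averaging radius depends on earlier noise, whereas (1) concerns fixed sets. We show that the demands handled at a given scale near a given group belong to a short list that does not depend on the noise. Markov's inequality on this list suffices, so we lose no logarithmic factor and need no independence.

### 1.3 Related Work

We use several earlier ideas. Spending the cost of a demand as a budget near its prediction is due to Jiang et al. (2022). Distance phases and the split into inner and outer demands come from Meyerson (2001) and Fotakis (2008). Fotakis also opens facilities by accumulating charges in balls, and he separates well-isolated groups of optimal facilities from the rest. Our hard demand sequence adapts his. The inner loop of our opening rule follows the greedy rule of Mettu and Plaxton (2003). The square-root recursion is familiar from learning with few switches or batches (Cesa-Bianchi et al., 2013; Perchet et al., 2016).

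Other random models of advice include predictions that are exactly right with some probability (Gupta et al., 2022), randomly infused advice (Emek et al., 2023), and stochastic signals in scheduling (Cosson et al., 2026). In our model, no single prediction need be accurate. OFL has also been studied with predicted demands (Azar et al., 2022), with suggested solutions (Almanza et al., 2021; Lattanzi et al., 2026), and with a sample of the input (Argue et al., 2022; Hebbar et al., 2026). We know of no earlier analysis of OFL under unbiased location errors.

## 2 Preliminaries

We write $d(x,y)=\|x-y\|$ and $d(x,\emptyset)=\infty$, and $B(x,r)$ is the closed ball. The facility $f_i^*$ is a nearest point of $F^*$ to $x_i$. With $a_i=d(x_i,f_i^*)$ and $w(A)=\sum_{f\in A}w(f)$, we have $\mathrm{OPT}=w(F^*)+\sum_i a_i$.

A Banach space has *type* $p\in[1,2]$ if there is a constant $C$ such that $\mathbb E\|\sum\varepsilon_iy_i\|^p\le C^p\sum\|y_i\|^p$ for all finite sequences $(y_i)$, where the $\varepsilon_i$ are independent uniform signs. Type $p$ implies every smaller type. For $p<\infty$, the space $\ell_p$ has type $\min\{p,2\}$ and no larger type, while $\ell_\infty$ has only type 1. We use two standard facts.

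**Fact 2.1** (Ledoux and Talagrand, 1991, Chapter 9). If $\mathcal X$ has type $p$ with constant $C$, then independent mean-zero vectors satisfy $\mathbb E\|\sum Z_i\|^p\le(2C)^p\sum\mathbb E\|Z_i\|^p$.

Thus, for $p>1$, such noise of norm at most $\eta$ satisfies (1) with $\theta=1/p$ and $\sigma=2C\eta$.

**Fact 2.2** (Maurey and Pisier, 1976). Let $\mathcal X$ be an infinite-dimensional Banach space and $p=p_{\mathcal X}$. For every $m$ there are $e_1,\dots,e_m\in\mathcal X$ such that

$$\tfrac12\|c\|_p\le\Big\|\sum_l c_le_l\Big\|\le\|c\|_p\qquad\text{for all }c\in\mathbb R^m.\tag{2}$$

## 3 Our Algorithm: Local Averaging

This section proves Theorem 1.1. Algorithm 1 serves each demand greedily, at a cost $q_i$ that we call its *charge*. It then places mass $q_i$ at the demand and mass $q_i$ at a local average of the predictions. This mass pays for further facilities. The measure $\mu$ records unspent mass and $\nu$ records spent mass; spending does not change the location of mass. Let

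$$S(i,b)=\{j\le i: d(x_j,x_i)\le b\}.$$

> **Algorithm 1: Local Averaging**
>
> Start with $F=\emptyset$ and $\mu=\nu=0$. When $(x_i,\hat f_i)$ arrives:
>
> 1. Let $q_i=\min\{d(x_i,F),\ \min_{f\in\mathcal F}(w(f)+d(x_i,f))\}$. Serve $x_i$ at cost $q_i$, opening the minimizing $f$ if needed. If $q_i=0$, end the round.
> 2. Let $b_i$ be the integer power of 2 with $b_i\le q_i<2b_i$. Let $\bar f_i$ be the average of $\hat f_j$ over $j\in S(i,b_i)$.
> 3. Add to $\mu$ mass $q_i$ at $x_i$ and mass $q_i$ at $\bar f_i$.
> 4. While some $f\in\mathcal F$ and $r\ge0$ satisfy $d(f,F)>6r$ and $\mu(B(f,r))\ge w(f)$:
>    - (a) Transfer mass $w(f)$ lying in $B(f,r)$ from $\mu$ to $\nu$, and open $f$.
>    - (b) While some $g\in\mathcal F$ and $s\ge0$ satisfy $d(g,F)>2s$ and $\nu(B(g,s))\ge w(g)$, take such a pair with the smallest $s$ and open $g$.

The measures have finite support, so the smallest $s$ exists. Every iteration opens a new facility, so the loops terminate.

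**Algorithm analysis.** We first show that it suffices to bound the charges.

**Lemma 3.1.** We have $\mathrm{ALG}\le7\sum_i q_i$. Moreover, between rounds, $(\mu+\nu)(B(g,r))<2w(g)$ for all $g\in\mathcal F$ and $r\ge0$ with $d(g,F)>6r$.

*Proof.* Outside steps 4(a) and 4(b), the following invariant holds:

$$d(g,F)>2s\ \Longrightarrow\ \nu(B(g,s))<w(g).\tag{3}$$

Indeed, it holds initially, opening facilities preserves it, and 4(b) restores it after each change to $\nu$. Combining (3) with the exit condition of step 4 gives the second claim.

For the first claim, consider an iteration of step 4 with the pair $(f,r)$. Before the transfer, (3) gives $\nu(B(f,3r))<w(f)$. After it, therefore, $\nu(B(f,3r))<2w(f)$.

Let $(g,s)$ be chosen in 4(b). By (3), the ball $B(g,s)$ gained spent mass in the transfer, so it meets $B(f,r)$. Since $f$ is now open, $2s<d(g,f)\le s+r$. Hence $s<r$ and $B(g,s)\subseteq B(f,3r)$.

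A pair $(g',s')$ chosen later in the same loop was already eligible when $(g,s)$ was chosen. So $s'\ge s$ and $d(g,g')>2s'\ge s+s'$. The chosen balls are therefore disjoint, and the facilities opened in 4(b) cost at most $\nu(B(f,3r))<2w(f)$.

Each iteration thus costs at most three times the mass it transfers. The total mass is $2\sum_i q_i$, and step 1 costs $\sum_i q_i$. ∎

The rest of the analysis uses step 4 only through the next lemma.

**Lemma 3.2.** Let $g\in\mathcal F$ and $r\ge0$. Suppose that every $i\in I$ satisfies $q_i>12r$ and at least one of the following:

- $d(x_i,g)\le r$;
- $d(\bar f_i,g)\le r$ and $d(x_i,g)\le q_i/2$.

Then $\sum_{i\in I}q_i\le4w(g)$.

*Proof.* Let $i=\max I$. In both cases $d(x_i,g)\le q_i/2$. At the start of round $i$, we thus have $d(g,F)\ge q_i-d(x_i,g)\ge q_i/2>6r$. Each earlier $j\in I$ has placed mass at least $q_j$ in $B(g,r)$, so these charges sum to less than $2w(g)$ by Lemma 3.1. Finally, $q_i\le w(g)+d(x_i,g)\le w(g)+q_i/2$ gives $q_i\le2w(g)$. ∎

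We ignore indices with $q_i=0$ and classify the others using a parameter $\lambda\ge32$, which appears only in the analysis.

**Definition 3.3.** A facility $f\in F^*$ is *$b$-crowded* if some $f'\in F^*$ satisfies $b/32<d(f,f')\le4b$. An index $i$ is *outer* if $a_i>b_i/\lambda$, and *inner* otherwise. An inner index $i$ is *crowded* if $f_i^*$ is $b_i$-crowded, and *isolated* otherwise.

The first of our three bounds does not use the predictions.

**Lemma 3.4.** Let $U\ge1$ and $\lambda=32\sqrt{\log(U+16)}$. The outer indices, together with the inner indices that have $q_i\le U\cdot\mathrm{OPT}/n$, have total charge $O(\Lambda(U))\cdot\mathrm{OPT}$.

*Proof.* An outer index has $q_i<2\lambda a_i$, so outer indices contribute at most $2\lambda\,\mathrm{OPT}$. Indices with $q_i\le\mathrm{OPT}/n$ contribute at most $\mathrm{OPT}$.

For any $D>0$, an inner index with $12D/\lambda<q_i\le D$ has $a_i\le D/\lambda$. Applying Lemma 3.2 to each $g\in F^*$ with $r=D/\lambda$ bounds the total charge of these indices by $4\,\mathrm{OPT}$. The remaining range of charges is covered by $\lceil\log U/\log(\lambda/12)\rceil$ such intervals. Both this number and $\lambda$ are $O(\Lambda(U))$. ∎

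**Lemma 3.5.** The crowded indices have total charge at most $88\,\mathrm{OPT}$.

**Lemma 3.6.** Fix $D\in(0,\infty]$ and let $\varphi(D)=\sigma\min\{1,kD/\mathrm{OPT}\}^{1-\theta}$. Under (1), the isolated indices with

$$48(\beta+\varphi(D))<q_i\le D$$

have expected total charge $O_\theta(\mathrm{OPT})$.

We derive the theorem from these lemmas, and prove them in Sections 3.1 and 3.2.

**Proof of Theorem 1.1.** An inner index satisfies $q_i\le w(f_i^*)+q_i/32$, so $q_i\le2\,\mathrm{OPT}$. Lemmas 3.1 and 3.4 with $U=2n$ therefore give the $O(\Lambda(n))$ bound.

For the main bound, put $\gamma=1-\theta$, $D_0=\infty$ and $D_{j+1}=96\,\varphi(D_j)$. First assume $\sigma>0$. Let $u_0=N$, and let $u_j=nD_j/\mathrm{OPT}$ for $j\ge1$. Since $n\sigma/\mathrm{OPT}=KN^\gamma$, we have

$$u_{j+1}\le96K\,u_j^\gamma\qquad(j\ge0).$$

Let $L$ be the least positive integer with $\gamma^L\log N\le\log(2+1/K)$. Then $L=O_\theta(\rho(N,K))$. With $c=1+\gamma+\dots+\gamma^{L-1}\in[1,1/\theta]$, we get

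$$u_L\le(96K)^cN^{\gamma^L}\le(96K)^{c-1}\cdot96(2K+1)\le\big(192(K+1)\big)^{1/\theta}.$$

If $\sigma=0$, take $L=1$, so that $D_L=0$. In both cases, set

$$U=\max\Big\{\big(192(K+1)\big)^{1/\theta},\ \frac{96n\beta}{\mathrm{OPT}}\Big\},$$

and choose $\lambda$ as in Lemma 3.4.

Lemmas 3.4 and 3.5 cover all indices except the isolated ones with $q_i>U\cdot\mathrm{OPT}/n$. Such an index has $q_i>96\beta$ and $q_i>D_L$. For the first $j<L$ with $q_i>D_{j+1}$, it satisfies $48(\beta+\varphi(D_j))<q_i\le D_j$. So $L$ applications of Lemma 3.6 cover the rest, and

$$\mathbb E[\mathrm{ALG}]\le7\,\mathbb E\sum_i q_i=O_\theta(L+\Lambda(U))\cdot\mathrm{OPT}.$$

Finally, $\Lambda(U)=O_\theta(\Lambda(K)+\Lambda(n\beta/\mathrm{OPT}))$. ∎

### 3.1 Proof of Lemma 3.5

An expensive facility can be crowded at many scales, so we cannot afford its opening cost at each of them. We instead pay for the cheapest optimal facility nearby, and bound these payments by a potential.

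For $y\in F^*$, let $\omega(y,r)$ be the least opening cost in $F^*\cap B(y,r)$. Call a set *$r$-separated* if its pairwise distances exceed $r$, and define

$$\Psi(r)=\max\Big\{\sum_{y\in P}\omega(y,r)\ :\ P\subseteq F^*\text{ is $r$-separated}\Big\}.$$

The function $\Psi$ is non-increasing and takes values in $[0,w(F^*)]$.

Fix an integer power of two $b$, and put $r=b/128$ and $R=16b$. Let $M$ be a maximal $2r$-separated set of $b$-crowded facilities. For $y\in M$, let $g_y$ attain $\omega(y,2r)$.

If $i$ is crowded and $b_i=b$, then $d(f_i^*,y)\le2r$ for some $y\in M$. Hence $d(x_i,g_y)\le b/32+4r=b/16$. Since $q_i\ge b>12b/16$, Lemma 3.2 bounds the total charge of these indices by $4\sum_{y\in M}\omega(y,2r)$.

Let $P$ attain $\Psi(R)$. Split $M$ into $M_1=\{y\in M:d(y,P)>r\}$ and $M_2=M\setminus M_1$. We claim that

$$\sum_{y\in M_t}\omega(y,2r)\le\Psi(r)-\Psi(R)\qquad(t=1,2).\tag{4}$$

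**Case 1: $t=1$.** The set $P\cup M_1$ is $r$-separated, and $\omega$ is non-increasing in the radius. Evaluating this set at radius $r$ gives (4).

**Case 2: $t=2$.** For $y\in M_2$, choose $z_y\in P$ with $d(y,z_y)\le r$. These points are distinct because $M$ is $2r$-separated. Since $y$ is $b$-crowded, there is also $y'\in F^*$ with $4r<d(y,y')\le4b$. Thus $3r<d(z_y,y')\le5b$.

As $P$ is $16b$-separated, the points $y'$ are distinct and lie outside $P$, and $P\cup\{y':y\in M_2\}$ is $r$-separated. The inclusions $B(z_y,r)\subseteq B(y,2r)$ and $B(y',r)\subseteq B(z_y,R)$ give

$$\omega(z_y,r)+\omega(y',r)\ge\omega(y,2r)+\omega(z_y,R).$$

Every other $z\in P$ has $\omega(z,r)\ge\omega(z,R)$. Summing these inequalities proves (4).

The crowded indices with $b_i=b$ therefore have total charge at most $8(\Psi(b/128)-\Psi(16b))$. The two radii differ by a factor of $2^{11}$, so the sum over $b$ telescopes to at most $88\,w(F^*)$. ∎

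### 3.2 Proof of Lemma 3.6

Call a nonempty set $T\subseteq F^*$ a *group* if $\operatorname{diam}T<d(T,F^*\setminus T)$. All singletons are groups, and so is $F^*$. Let $g_T$ be a cheapest member of $T$, and let $w_T=w(g_T)$.

**Lemma 3.7.** There are at most $2k$ groups, and $\sum_T w_T\le2\,\mathrm{OPT}$.

*Proof.* Any two groups $T,T'$ are nested or disjoint. Otherwise, points $x\in T\cap T'$, $y\in T\setminus T'$ and $y'\in T'\setminus T$ would satisfy $d(x,y)<d(x,y')<d(x,y)$. So the groups form a tree with $k$ leaves, in which each internal node is partitioned by its two or more children. This gives the count.

We show by induction that $\sum_{T'\subseteq T}w_{T'}\le2w(T)-w_T$, where the sum is over groups. Equality holds at the leaves. If $T$ has children $C_1,\dots,C_m$, the sum is at most $w_T+2w(T)-\sum_l w_{C_l}$. Since $m\ge2$ and each $w_{C_l}\ge w_T$, the claim follows. Now take $T=F^*$. ∎

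Let $i$ be isolated, write $b=b_i$, and set $T_i=F^*\cap B(f_i^*,4b)$. By Definition 3.3, $T_i\subseteq B(f_i^*,b/32)$. Hence $T_i$ is a group, and

$$\operatorname{diam}T_i\le b/16,\qquad d(x_i,g_{T_i})\le b/16.\tag{5}$$

Let $j\in S(i,b)$. Since $f_j^*$ is at least as close to $x_j$ as $f_i^*$ is,

$$d(f_j^*,f_i^*)\le2d(x_j,f_i^*)\le2(b+b/32)\le4b.$$

So every prediction in the average $\bar f_i$ refers to a member of $T_i$. By convexity of the norm,

$$d(\bar f_i,g_{T_i})\le\operatorname{diam}T_i+\beta+\zeta(i,b),\quad\text{where}\quad\zeta(i,b)=\frac{\big\|\sum_{j\in S(i,b)}Z_j\big\|}{|S(i,b)|}.\tag{6}$$

Write $\varphi=\varphi(D)$. Among the indices in Lemma 3.6, call $i$ *accurate* if $\zeta(i,b_i)\le\varphi$, and *inaccurate* otherwise.

**Accurate indices.** Fix a group $T$ and let $r=\operatorname{diam}T+\beta+\varphi$. An accurate index with $T_i=T$ has $d(\bar f_i,g_T)\le r$ by (6), and $d(x_i,g_T)\le q_i/2$ by (5). It also has $12r<3q_i/4+q_i/4=q_i$. By Lemma 3.2, these indices have total charge at most $4w_T$. The sum over all groups is at most $8\,\mathrm{OPT}$.

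**Inaccurate indices.** If $\sigma=0$, there are almost surely none. So assume $\sigma>0$, and hence $\varphi>0$. Fix a group $T$ and a power of two $b$. List all indices $j$ with $d(x_j,g_T)\le b/16$ as $j_1<j_2<\cdots$. Neither this list nor the sets $S(j_m,b)$ depend on the predictions.

By (5), an isolated index $i$ with $T_i=T$ and $b_i=b$ equals some $j_m$. We claim that $m\le5w_T/b$. Since $F$ only grows, step 1 gives $q_i\le q_j+d(x_i,x_j)$ for all $j\le i$. Each of $j_1,\dots,j_m$ therefore has charge at least $7b/8>12b/16$. Lemma 3.2 with $g=g_T$ and radius $b/16$ gives $7bm/8\le4w_T$, which proves the claim.

The fixed set $S(j_m,b)$ contains $j_1,\dots,j_m$. By (1) and Markov's inequality,

$$\Pr[\zeta(j_m,b)>\varphi]\le\sigma m^{\theta-1}/\varphi.$$

Each charge at this scale is less than $2b$. So the expected charge of the inaccurate indices with $T_i=T$ and $b_i=b$ is at most

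$$2b\sum_{1\le m\le5w_T/b}\frac{\sigma m^{\theta-1}}{\varphi}\le\frac{10}{\theta}\cdot\frac\sigma\varphi\cdot w_T^\theta\,b^{1-\theta}.$$

Only scales $b\le\min\{D,5w_T\}$ contribute. The sum over them is geometric, and it is at most

$$O_\theta(\sigma/\varphi)\cdot\min\{w_T^\theta D^{1-\theta},\,w_T\}.$$

Lemma 3.7 and concavity give $\sum_T w_T^\theta\le2k(\mathrm{OPT}/k)^\theta$. Hence

$$\sum_T\min\{w_T^\theta D^{1-\theta},\,w_T\}\le2\,\mathrm{OPT}\cdot\min\{kD/\mathrm{OPT},1\}^{1-\theta}=2\,\mathrm{OPT}\cdot\frac\varphi\sigma.$$

The inaccurate indices therefore have expected total charge $O_\theta(\mathrm{OPT})$. ∎

## 4 Lower Bound

We prove Theorem 1.2 and Corollary 1.3. As in Fotakis (2008), the demands approach a hidden point in phases. We choose each step just too short to be detected from the predictions seen so far.

**Parameters.** In this section we allow $\theta\in[1/2,1]$. Given $0<K\le N$, let $\gamma=1-\theta$ and $\sigma=KN^{-\theta}$. For an integer $h\ge2$, put $H=100h$ and

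$$t_1=1,\qquad t_{j+1}=\big\lceil H\max\{t_j,\ t_j^\gamma/\sigma\}\big\rceil,\qquad r_{j-1}=1/t_j.$$

For $j\ge1$, these satisfy

$$t_{j+1}\ge Ht_j,\qquad r_jt_j^\gamma\le\sigma/H.\tag{7}$$

In particular, $t_1+\dots+t_j\le2t_j$. Call $h$ *feasible* if $t_h\le N/2$.

**Lemma 4.1.** Let $Q=\log N/\log(2+1/K)$.

- (i) If $K$ exceeds an absolute constant, some $h=\Omega(\Lambda(K))$ is feasible.
- (ii) If $\theta<1$ and $Q$ exceeds a constant depending on $\theta$, some $h=\Omega_\theta(\log Q)$ is feasible.

*Proof.* Let $z_j=\log(N/t_j)$, so that $h$ is feasible exactly when $z_h\ge1$. We have $z_1=\log N$ and

$$z_{j+1}\ge\min\{z_j,\ \gamma z_j+\log K\}-\log(2H).$$

(i) Take the largest $h$ with $h\log(200h)\le\log K$. Since $K\le N$, induction gives $z_j\ge\log K-(j-1)\log(2H)\ge1$ for all $j\le h$.

(ii) Take the largest $h$ with $\gamma^{h-1}\ge Q^{-1/2}$, so that $h=\Theta_\theta(\log Q)$. Let $A=\log(2+1/K)+\log(2H)$. Whenever $z_j\ge0$, we have $z_{j+1}\ge\gamma z_j-A$. For $j\le h$ and large $Q$,

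$$\gamma^{j-1}\log N-A/\theta\ \ge\ \sqrt Q\,\log(2+1/K)-A/\theta\ \ge\ 1.$$

Induction now gives $z_j\ge\gamma^{j-1}\log N-A/\theta\ge1$ for all $j\le h$. ∎

**The instance.** Fix a feasible $h$. We present $k$ independent copies of the following sequence, one after another. Each copy has $\lfloor N\rfloor$ or $\lceil N\rceil$ demands, for a total of $n$. The starting points $v_1$ of the copies are at pairwise distance at least 10.

Let $v_{j+1}=v_j+r_j\xi_j$ for $j<h$. Here the $\xi_j$ are independent random vectors of norm at most 1, each with finitely many values, which we specify later. Phase $j<h$ has $t_j$ demands at $v_j$. Phase $h$ has all the remaining demands, at least $t_h$ of them, at $v_h$. Every possible value of every $v_j$ is a facility of cost 1. The argument is unchanged if other facilities of cost 1 are added.

**Lemma 4.2.** The unique optimum opens exactly the point $v_h$ of each copy, and $k\le\mathrm{OPT}\le2k$.

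*Proof.* Since $d(v_j,v_h)\le2r_j$ for $j<h$, serving a copy from $v_h$ costs at most $1+2\sum_{j<h}t_jr_j\le1+2h/H<2$. In an optimal solution, each demand is within distance 1 of its facility, so no facility serves two copies. Each copy therefore uses exactly one facility. A strict majority of its demands lies at $v_h$, so by the triangle inequality any other location has a larger connection cost. ∎

In particular, $\sigma kN^\theta/\mathrm{OPT}\le K$, as Theorem 1.2 requires.

Call the predictions *hiding* if the following holds in each copy and for each $j<h$. Every point $y$ computed from the input up to the end of phase $j$, and from independent coins, satisfies

$$\Pr[d(y,v_{j+1})\ge r_j/8]\ge1/4.$$

**Lemma 4.3.** If the predictions are hiding, then every algorithm has expected cost at least $\frac{h-1}{64}\mathrm{OPT}$ for some fixed choice of the vectors $\xi_j$.

*Proof.* In one copy, let $B_j$ be the open ball of radius $r_{j-1}/8$ around $v_j$. Since $r_j\le r_{j-1}/H$, we have $B_{j+1}\subseteq B_j$. Let $y_j$ be the first facility opened in $B_j$, if one is open at the end of phase $j$. Otherwise let $y_j=v_j$.

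For each $j<h$, we have $y_j\notin B_{j+1}$ with probability at least $1/4$. In that event, either a facility was opened in $B_j\setminus B_{j+1}$, or phase $j$ paid at least $t_jr_{j-1}/8=1/8$ in connection costs. No payment is counted twice across phases or copies. So the expected cost is at least $k(h-1)/32$. Averaging over the $\xi_j$ and using $\mathrm{OPT}\le2k$ completes the proof. ∎

**Proof of Theorem 1.2.** If $\rho(N,K)$ is below a constant depending on $\theta$, the claim holds because every algorithm pays at least $\mathrm{OPT}$. Otherwise, Lemma 4.1 gives a feasible $h=\Omega_\theta(\rho(N,K))$. It remains to construct hiding predictions.

**Case (a): Gaussian noise on the line.** Let each $\xi_j$ be a uniform sign, and let each prediction be $v_h$ plus an independent $\mathcal N(0,\sigma^2)$ variable. We use Le Cam's two-point argument.

Fix all signs except $\xi_j$. Its two values give the same demands through phase $j$. They shift each of the at most $2t_j$ predictions seen in this copy by $2r_j$. After scaling to unit variance, the distance between the two mean vectors is

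$$\delta\le2r_j\sqrt{2t_j}/\sigma\le2\sqrt2/H\le1,$$

by (7). The two laws are therefore at total variation distance at most $\delta/\sqrt{2\pi}\le1/2$. Every test for $\xi_j$ then errs with probability at least $1/4$. A point within distance $r_j/8$ of $v_{j+1}$ identifies $\xi_j$, so the predictions are hiding.

**Case (b): bounded noise.** This construction works for any $p\in[1,2]$, with $\theta=1/p$, in any space that contains vectors satisfying (2) for every $m$. Let $m_j=4t_j$. Take one such family, indexed as $e_{j,l}$ for $j<h$ and $l\in[m_j]$. With independent uniform signs $\varepsilon_{j,l}$, set

$$\xi_j=m_j^{-1/p}\sum_{l=1}^{m_j}\varepsilon_{j,l}\,e_{j,l}.$$

For each demand independently, draw uniform indices $l_j\in[m_j]$ for all $j<h$, and predict

$$\hat f=v_1+\sum_{j<h}r_j\,m_j^{\gamma}\,\varepsilon_{j,l_j}\,e_{j,l_j}.$$

Given the signs, these predictions are independent and have mean $v_h$. By (7) and $\gamma\le1/2$, each of them lies within distance $2h\sigma/H$ of $v_1$, and so does their mean. Every error thus has norm at most $4h\sigma/H\le\sigma$.

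By the end of phase $j$, the predictions have used at most $2t_j=m_j/2$ of the signs $\varepsilon_{j,1},\dots,\varepsilon_{j,m_j}$. Flipping all the unused signs among them is a measure-preserving involution that leaves the input so far unchanged. By (2), it moves $v_{j+1}$ by at least

$$\tfrac12\cdot2r_j\,m_j^{-1/p}(m_j/2)^{1/p}\ge r_j/2.$$

A point $y$ is within distance $r_j/8$ of at most one of the two positions. So the predictions are hiding. ∎

**Remark.** Take $\theta=1$, uniform signs on the line, and $\hat f_i=x_i$. These predictions are hiding, and their errors are at most $2r_1\le\sigma$. This is essentially the adversarial construction of Jiang et al. (2022). With $K=N^{1-\alpha}$, it gives the lower bounds in the first row of the table.

**Proof of Corollary 1.3.** Write $\eta=N^{-\alpha}\mathrm{OPT}/k$. Theorem 1.1 with $\sigma=0$ and $\beta=\eta$ gives the ratio $O(\Lambda(N^{1-\alpha}))$. This is the claimed upper bound when $\alpha\ge1$ or $\alpha<1/p_{\mathcal X}$.

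If $1/p_{\mathcal X}<\alpha<1$, choose $p\in(1/\alpha,p_{\mathcal X})$. Fact 2.1 gives (1) with $\theta=1/p$, $\beta=0$ and $K=O(N^{1/p-\alpha})$, so $\rho(N,K)=O(1)$. In the critical case, take $p=p_{\mathcal X}$. Then $K=O(1)$ and $\rho(N,K)=O(\log\log N)$.

For the lower bounds, Fact 2.2 lets us run Case (b) with $p=p_{\mathcal X}$ and $K=N^{1/p-\alpha}$. The errors have norm at most $\sigma=N^{-\alpha}\le\eta$. Apply Lemma 4.3 together with Lemma 4.1(i) if $\alpha<1/p$, and with Lemma 4.1(ii) in the critical case. ∎

## A Unequal Variances

For $k=1$ and independent mean-zero Euclidean errors, Theorem 1.1 gives the ratio $O(\log\log n)$ when every variance is at most $\mathrm{OPT}^2/n$. The same bound on the average variance gives no improvement over having no predictions. This parallels the finding of Jiang et al. (2022) that $\eta_1$ cannot replace $n\eta_\infty$.

**Theorem A.1.** On the line, with unit opening costs and $k=1$, independent centered Gaussian errors with known variances summing to at most $\mathrm{OPT}^2$ can force every randomized algorithm to have ratio $\Omega(\Lambda(n))$.

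*Proof.* We may assume $n$ is large. Use the instance of Case (a) with $t_j=H^{j-1}$ and $r_{j-1}=1/t_j$, where $H=100h$ and $h$ is the largest integer with $H^{h-1}\le n/2$. Then $h=\Omega(\Lambda(n))$. Lemmas 4.2 and 4.3 still apply, since they do not use the second inequality in (7).

Give the errors variance $1/(ht_j)$ in phase $j<h$, and variance $1/(hn)$ in phase $h$. The variances sum to at most $1\le\mathrm{OPT}^2$. In the two-point argument for $\xi_j$, the scaled distance between the mean vectors satisfies

$$\delta^2=4r_j^2\sum_{l\le j}h\,t_l^2\le8h/H^2\le1.$$

So the predictions are hiding, and Lemma 4.3 gives the claim. ∎
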